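\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Integer Rates Suffice: Exact Scheduling for Federated Learning Over a Fading OFDMA Air Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning over orthogonal frequency-division multiple access (OFDMA) requires, in each round, an assignment of clients and discrete modulations to $K$ subchannels under individual power budgets. Such problems are NP-hard and are usually handled by a Lagrangian ``winner-takes-all'' rule. This paper determines the exact optimum for a fixed number $M$ of clients and large $K$. For \emph{every} objective of the clients' rates, we prove that with high probability a schedule attains the best integer point of the time-sharing rate region, provided that the dual prices of this point are nondegenerate. The channel may be any bounded frequency response plus independent Gaussian scattering. For convex objectives, we obtain an optimal schedule and a certificate of optimality in $K(\ln K)^{O(1)}$ operations. We also find the exact order of the duality gap of weighted sum rate maximization. Under Rayleigh fading and continuously distributed weights it is $K^{-(M-1)/(M+1)}$, and the optimum departs from winner-takes-all on the order of $K^{1/(M+1)}$ subchannels. Thus winner-takes-all, which has been claimed to be almost surely optimal in each round, is optimal with probability tending to zero.
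\end{abstract}

\section{Introduction}

Federated learning (FL) lets mobile clients train a common model while keeping their data \cite{mcmahan}. In FL with flexible aggregation (F$^2$L), the clients share a deadline but may complete different numbers of local iterations \cite{ruan}. A client that uploads faster can train for longer, so the uplink schedule determines how much is learned in a round.

Hu \emph{et al.} \cite{hu} studied this coupling over an OFDMA uplink with discrete modulations, a system they call OFDMA-F$^2$L. They sought the selection of clients, subchannels, and modulations that is best for learning, at a cost linear in the number of subchannels. They replaced the training loss by a convergence bound, and the bound by a weighted sum rate. They then asserted that the last problem has no duality gap and is almost surely solved by a winner-takes-all rule \cite[Lemma~1]{hu}.

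We show that this assertion fails for the per-round problem. We also show that the original goal can be reached without replacing the objective. Both facts have the same cause. Discrete modulation confines the total rates to a lattice, and fading does not remove this obstruction to time sharing. At a nondegenerate optimum, however, fading removes every other obstruction.

\subsection{Related Work}

Lagrangian methods for multiuser subcarrier and bit allocation go back to \cite{wong}. The problem is strongly NP-hard in general, and versions with two users are already NP-hard \cite{liudai}. The duality gap vanishes when rates and powers are averaged over continuous fading \cite{wang,ribeiro}. For a single realization, the gap per subchannel tends to zero \cite{yului,luozhang}, and Shapley--Folkman arguments bound the total gap by a constant \cite{aubin}. These results give approximately optimal schedules.

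For random packing and assignment programs with continuously distributed profits, the integrality gap is $O(\ln^2K/K)$, and there are exact algorithms whose polynomial degree depends on the number of constraints \cite{dyerfrieze,borst}. We borrow from this work the idea of repairing a rounded solution by a subset sum of nearly tied variables. Its gap bound is false in our setting, where profits take finitely many values.

Smoothed analysis gives exact polynomial algorithms through pseudopolynomial ones \cite{beier,roglin}. Our Lemma~\ref{lem:jump} adapts the one-coefficient argument of Beier and V\"ocking \cite{beier}. That argument guarantees the optimum a slack of order at most $1/K$, whereas the repair needs $\ln^2K/K$. Our main technical step improves the slack by a power of $K$, uniformly over all objectives.

The exponent $(M-1)/(M+1)$ is familiar from integer hulls of smooth convex bodies \cite{barany,ngoc}. We apply the cap-counting and flatness ideas of that literature to the random OFDMA rate region. Table~\ref{tab:work} compares the results.

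\begin{table}[h]
\centering
\caption{Closest results, for a fixed number of clients or constraints}\label{tab:work}
\begin{tabular}{lll}
\toprule
Work & Result & This paper\\
\midrule
\cite{hu} & Zero gap claimed in each round & Positive gap with probability tending to one\\
\cite{yului,luozhang,aubin} & Total gap $o(K)$ or $O(1)$ & Exact order $K^{-(M-1)/(M+1)}$\\
\cite{dyerfrieze,borst} & Polynomial time for random linear objectives & Near-linear time for convex objectives of the rates\\
\cite{beier,roglin} & Slack guarantee of order at most $1/K$ & Slack $K^{2\kappa-1}$, $\kappa>0$, and an exact relaxation\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution and Organization}

We prove the following.
\begin{itemize}
\item For any objective of the rates, integrality of the $M$ total rates can replace integrality of the $MKL$ selection variables, where $L$ is the number of modulations. This holds with high probability at a regular optimum (Theorems~\ref{thm:slack} and~\ref{thm:exact}). No convexity, continuity, or monotonicity is required.
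\item For convex objectives, including the convergence bound of \cite{hu}, this gives an exact algorithm of near-linear complexity (Theorem~\ref{thm:exact}). Under Rayleigh fading, regularity holds whenever the system is power-limited, and always for weighted sum rates with distinct weights (Proposition~\ref{prop:reg}).
\item We give matching upper and lower bounds on the duality gap and on the distance between winner-takes-all and the optimum (Theorem~\ref{thm:gap}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:problem} describe the model and the problem. Section~\ref{sec:analysis} analyzes the relaxation, and Section~\ref{sec:opt} constructs the optimal schedule. Section~\ref{sec:wta} evaluates winner-takes-all, and Section~\ref{sec:con} concludes. Table~\ref{tab:not} lists the main symbols.

\begin{table}[h]
\centering
\caption{Main notation}\label{tab:not}
\begin{tabular}{ll}
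\toprule
$r_l$, $q_l$ & Normalized rate and power factor of modulation $l$\\
$u_{m,k}$ & Normalized inverse gain of client $m$ on subchannel $k$\\
$R(\lambda)$, $P(\lambda)$ & Rate and power vectors of schedule $\lambda$\\
$\Psi(R)$ & Least multiple of the budget vector $p$ that supports $R$ with time sharing\\
$y=(w,\xi)$ & Prices of rate and power\\
$\Gamma(y,\lambda)$ & Reward lost by $\lambda$ against winner-takes-all at prices $y$\\
$\Lambda$, $|\cdot|$ & $\ln K$, Euclidean norm\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model and Assumptions}\label{sec:model}

\subsection{F$^2$L Model}

We follow \cite{hu}. A round lasts $T_{\rm th}$ seconds, of which the base station spends $T^{\rm DL}$ broadcasting the global model. Client $m\in\{1,\dots,M\}$ holds $D_m$ of the $D$ data samples. It performs $I_m\le A$ local iterations and uploads $N$ bits. We first take the participating clients as given, and add their selection in Section~\ref{sec:sel}.

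\subsection{Transmission Model}

A band of width $B_w$ is split into $K$ subchannels. Modulation $l$ carries $\bar r r_l$ bits per symbol, where $1=r_1<\dots<r_L$ are integers. The set $\{2,4,6\}$ of \cite{hu} has $\bar r=2$ and $r_l=l$.

At a prescribed bit error rate, the required power is proportional to $(2^{\bar r r_l}-1)/|h_{m,k}|^2$ and to the noise power of a subchannel, which scales as $1/K$. We write it as $q_lu_{m,k}/K$, where
\[
q_l=\frac{2^{\bar r r_l}-1}{2^{\bar r}-1},\qquad u_{m,k}=\frac{u_0}{|h_{m,k}|^2},
\]
and $u_0>0$ is a constant. Note that $q_1=1$ and $q_l>r_l$ for $l\ge2$.

An \emph{option} for a subchannel is either a pair $(m,l)$ or idleness. A \emph{schedule} $\lambda$ picks one option for each subchannel, with indicators $\lambda_{m,k,l}$. A \emph{shared schedule} picks a probability distribution on the options for each subchannel. In both cases,
\[
R_m(\lambda)=\sum_{k,l}\lambda_{m,k,l}\,r_l,\qquad P_m(\lambda)=\sum_{k,l}\lambda_{m,k,l}\,q_lu_{m,k}.
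\]
If client $m$ has power budget $p_m>0$, feasibility means $P(\lambda)\le Kp$.

\subsection{Computing Model}

Client $m$ computes at speed $\beta_m$, and an iteration costs $\mu$ operations. The time that remains after communication allows
\[
I_m(R_m)=\min\Big\{A,\ \frac{\beta_m}{\mu}\Big(T_{\rm th}-T^{\rm DL}-\frac{NK}{\bar rB_wR_m}\Big)\Big\}
\]
iterations. Hence the schedule affects learning only through its rate vector.

\section{Problem Statement}\label{sec:problem}

Let $J:\Z_{\ge0}^M\to\mathbb R\cup\{\infty\}$ be arbitrary. We consider
\[
\textbf{P1}:\quad\min_{\text{schedules }\lambda}\ J(R(\lambda))\quad\text{s.t.}\quad P(\lambda)\le Kp .
\]
Three choices of $J$ correspond to the three stages of \cite{hu}. The first is the expected training loss after the round, which may be nonconvex and discontinuous in $R$. The second is their convergence criterion
\begin{equation}\label{eq:JFL}
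J(R)=\sum_m\frac{D_m^2}{D^2I_m(R_m)},
\end{equation}
with $J=\infty$ if some $I_m<1$. It is a convex function of $R/K$. We use it as an example and do not rely on its derivation. The third is the weighted sum rate, $J(R)=-a\cdot R$.

\section{Analysis of the Integer-Rate Relaxation}\label{sec:analysis}

\subsection{Definitions and Assumptions}\label{sec:defs}

\begin{assumption}
The number $M$, the modulations, and $p$ are fixed. The channels are $h_{m,k}=\bar h_{m,k}+\tilde h_{m,k}$. The $\bar h_{m,k}$ are arbitrary deterministic numbers of modulus at most a constant $H$, and the $\tilde h_{m,k}\sim\mathcal{CN}(0,\sigma_m^2)$ are independent, with fixed $\sigma_m>0$. The objective may depend on $K$ and $\bar h$, but not on $\tilde h$.
\end{assumption}

Rayleigh fading is the case $\bar h=0$. Throughout, $K$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend on the fixed parameters and on the number $\delta\in(0,1]$ introduced below, but not on $K$ or $\bar h$. Except in Proposition~\ref{prop:reg}, they do not depend on $J$.

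We use two properties of the array $u=(u_{m,k})$.
\begin{itemize}
\item[(F1)] The densities of its entries are uniformly bounded above, and uniformly bounded below on each compact subinterval of $(0,\infty)$.
\item[(F2)] For $t\in[K-1,K]$, the laws of $u$ and $(t/K)u$ are within total variation distance $CK^{-1/2}$.
\end{itemize}
Property (F1) follows from the Gaussian density by a change of variables. For (F2), scaling $h_{m,k}$ by $1+O(1/K)$ has Kullback--Leibler divergence $O(K^{-2})$. We sum over the entries and use Pinsker's inequality.

For $R\in\mathbb R^M$, define the linear program
\[
\Psi(R)=\min\{t:\ R(\lambda)\ge R\text{ and }P(\lambda)\le tp\text{ for some shared schedule }\lambda\},
\]
with value $\infty$ if it is infeasible. The time-sharing rate region is $\{R\ge0:\Psi(R)\le K\}$.

At prices $y=(w,\xi)$, option $(m,l)$ earns the \emph{reward} $w_mr_l-\xi_mq_lu_{m,k}$ on subchannel $k$, and idleness earns $0$. Let $\Phi(y)$ be the sum over $k$ of the largest reward, and put
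\[
\Gamma(y,\lambda)=\Phi(y)-w\cdot R(\lambda)+\xi\cdot P(\lambda)\ge0 .
\]
We call $\lambda$ \emph{$y$-winning} if $\Gamma(y,\lambda)=0$. This is the winner-takes-all rule. Linear programming duality gives
\[
\Psi(R)=\sup_{y\in Y}G_R(y),\qquad G_R(y)=w\cdot R-\Phi(y),\qquad Y=\{y\ge0:\xi\cdot p=1\}.
\]

\begin{definition}[Regularity]
A maximizer of $G_R$ over $Y$ is a \emph{price} of $R$. We call $R$ \emph{$\delta$-regular} if it has a price in $Y_\delta=Y\cap[\delta,1/\delta]^{2M}$.
\end{definition}

Suppose that $y\in Y_\delta$ is a price of $R$ and that $\lambda$ attains $\Psi(R)$. By complementary slackness, $\lambda$ is $y$-winning and
\begin{equation}\label{eq:cs}
R(\lambda)=R,\qquad P(\lambda)=\Psi(R)p,\qquad G_R(y')=\Psi(R)-\Gamma(y',\lambda)\quad(y'\in Y).
\end{equation}

We will repeatedly use subchannels on which only the lowest modulation matters. Call $b_m=w_m-\xi_mu_{m,k}$ the \emph{base reward} of client $m$ on subchannel $k$. Its reward with modulation $l$ equals $q_lb_m-(q_l-r_l)w_m$. Hence there are constants $U,b_0>0$ with the following properties for all $y\in[\delta/2,2/\delta]^{2M}$.
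\begin{itemize}
\item If $u_{m,k}\in[U,2U]$, every reward of client $m$ is at most $-1$. We then call the client \emph{faded}.
\item If $|b_m|\le3b_0$, then $u_{m,k}$ lies in a fixed compact subinterval of $(0,U)$, and the rewards of client $m$ with $l\ge2$ are at most $-b_0$.
\end{itemize}

\subsection{Slack Analysis}

Let $d(\lambda,\lambda')$ be the sum over the subchannels of the total variation distances between two shared schedules. For schedules, it counts the subchannels on which they differ. The first lemma shows that the boundary of the rate region has curvature of order $1/K$ at all scales above $\Lambda$.

\begin{lemma}\label{lem:curv}
There is an event $\G_\delta$ of probability at least $1-1/K$ on which the following hold for every $y\in Y_\delta$ and every $y$-winning shared schedule $\lambda$.
\begin{itemize}
\item[(a)] At most $2M$ subchannels have a tie for the largest reward.
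\item[(b)] $\Gamma(y,\lambda')\ge\big(c\,d(\lambda,\lambda')^2-C\Lambda^2\big)/K$ for every shared schedule $\lambda'$.
\item[(c)] $\Gamma(y',\lambda)\ge cK\min\{|y'-y|,|y'-y|^2\}-C\Lambda^2/K$ for every $y'\in Y$.
\item[(d)] If $y$ is a price of $R$ and $|v|\le cK$, then every price $y'$ of $R+v$ satisfies $|y'-y|\le C(|v|+\Lambda)/K$, the vector $R+v$ is $\delta/2$-regular, and
\begin{equation}\label{eq:curv}
\frac{c|v|^2-C\Lambda^2}{K}\le\Psi(R+v)-\Psi(R)-w\cdot v\le\frac{C(|v|^2+\Lambda^2)}{K}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:curv}.
\end{proof}

Order the integer points of $[0,r_LK]^M$ by increasing $J$, breaking ties by any fixed rule. Let $W(t)$ be the first point with $\Psi\le t$, and put $R^\circ=W(K)$. Although $J$ is arbitrary, it cannot make $R^\circ$ lie very close to the boundary of the region.

\begin{theorem}\label{thm:slack}
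Let $\kappa=(4M+10)^{-(M+1)}/8$. For every objective $J$,
\[
\Pr\big\{R^\circ\text{ is $\delta$-regular and }\Psi(R^\circ)>K-K^{2\kappa-1}\big\}\le CK^{-\kappa}.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:slack}.
\end{proof}

Regularity can be checked on each instance. Under Rayleigh fading it can also be predicted from the \emph{ergodic problem}, in which a shared option is chosen as a function of one subchannel's gains, and rates and powers are replaced by their means.

\begin{definition}[Power-limited objective]
A convex function $J_0$ is \emph{power-limited} if there is a strictly positive $y^*=(w^*,\xi^*)$ whose winner has mean power vector $p$ and a mean rate vector $\rho$ such that $J_0$ is finite near $\rho$ and $-w^*\in\partial J_0(\rho)$.
\end{definition}

\begin{proposition}\label{prop:reg}
Assume Rayleigh fading and $J(R)=J_0(R/K)$, with $J_0$ fixed and convex.
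\begin{itemize}
\item[(i)] If $J_0$ is power-limited, there is $\delta>0$ such that, with probability $1-O(1/K)$, every integer minimizer of $J$ subject to $\Psi\le t$ is $\delta$-regular for all $t\in[K-1,K]$.
\item[(ii)] If $a_1,\dots,a_M$ are positive and distinct, then $J_0(\rho)=-a\cdot\rho$ is power-limited for every $p$.
\item[(iii)] Suppose that $J_0$ is differentiable with negative partial derivatives at an ergodic optimum. If this optimum leaves a positive fraction of the band idle, then $J_0$ is power-limited. The idle fraction is positive whenever $\sum_mp_m<\E\min_mu_{m,1}$.
\end{itemize}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:reg}.
\end{proof}

The criterion \eqref{eq:JFL} meets the differentiability condition in (iii) when $1<I_m<A$ for all $m$ at the ergodic optimum.

\section{Exact Client, Subchannel, and Modulation Selection}\label{sec:opt}

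\subsection{Problem Transformation}

Every feasible schedule has an integer rate vector in the time-sharing region. Thus a relaxation of \textbf{P1} is
\[
\textbf{P2}:\quad\min_{R\in\Z_{\ge0}^M}\ J(R)\quad\text{s.t.}\quad\Psi(R)\le K .
\]
It has only $M$ integer variables, and $R^\circ$ solves it. We show that it is exact.

\subsection{Optimal Selection}\label{sec:sel}

We use Lueker's theorem \cite{lueker} in the form of \cite[Theorem~1]{dacunha}. There is an absolute constant $C$ such that, for $0<\varepsilon<1/3$, any $n\ge C\ln(1/\varepsilon)$ independent uniform variables on $[-1,1]$ have, with probability at least $1-\varepsilon$, a subset sum within $\varepsilon$ of every point of $[-1,1]$.

\begin{lemma}[Repair]\label{lem:repair}
With probability at least $1-2/K$, every $\delta$-regular integer vector $R$ has a schedule $\lambda$ with
\[
R(\lambda)=R,\qquad P(\lambda)\le\big(\Psi(R)+C\Lambda^2/K\big)p .
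\]
Given $R$ and a price $y\in Y_\delta$, it can be found in $O(K\Lambda^2)$ operations.
\end{lemma}

\begin{proof}
Take a grid in $[\delta,1/\delta]^{2M}$ with mesh at most $K^{-2}$ and $O(K^{4M})$ points. Let $\gamma=C_1\Lambda/K$, where $C_1$ is a large constant. For each grid point, define disjoint pools of subchannels by their base rewards:
\begin{align*}
Z_m^\pm&:\ \pm b_m\in[\gamma,2\gamma],\text{ and all other clients are faded};\\
H_m^\pm\ (m\ge2)&:\ b_m\in[b_0,2b_0],\ \pm(b_m-b_1)\in[\gamma,2\gamma],\text{ and all other clients are faded}.
\end{align*}
By (F1), each subchannel belongs to a given pool with probability at least $c\gamma$. For large $C_1$, the Chernoff bound gives each pool at least $n=\lfloor cC_1\Lambda/2\rfloor$ members, except with probability $K^{-4M-2}$.

Pair the first $n$ members $k_i$ of $H_m^-$ with the first $n$ members $k_i'$ of $H_m^+$, and put $X_i=u_{m,k_i}-u_{m,k_i'}$. Condition on the pool memberships. The entries in these differences are then independent, with densities bounded below on a common interval of length at least $\delta b_0$. Hence each $X_i$ has density bounded below on an interval $[-c,c]$, with constants independent of $C_1$. We may therefore generate $X_i$ as a mixture that is uniform on $[-c,c]$ with constant probability.

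Given a constant $C_0$, take $C_1$ so large that, except with probability $K^{-4M-2}$, the uniform variables fill $\lceil C_0/c\rceil$ groups, each large enough for Lueker's theorem with $\varepsilon=K^{-4M-2}$. Splitting a target equally among the groups shows that
\begin{equation}\label{eq:ss}
\text{every number in $[-C_0,C_0]$ is within $1/K$ of a subset sum of the $X_i$,}
\end{equation}
except with probability $O(K^{-4M-2})$. With probability at least $1-2/K$, these properties hold at all grid points and $\G_\delta$ occurs.

Now let $y\in Y_\delta$ be a price of $R$, and use the pools of the nearest grid point. Start from any $y$-winning schedule. It assigns $(m,1)$ on $Z_m^+$ and $H_m^+$, assigns $(1,1)$ on $H_m^-$, and leaves $Z_m^-$ idle. A winning option has power at most $r_L/\delta^2$. By \eqref{eq:cs} and Lemma~\ref{lem:curv}(a), the rates and powers of the schedule are within $O(1)$ of $R$ and $\Psi(R)p$.

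First, make each rate exactly $R_m$ by switching off $O(1)$ members of $Z_m^+$ or switching on $O(1)$ members of $Z_m^-$. The power errors are then at most a constant that does not depend on $C_1$. We take this constant as $C_0$.

Next, for $m\ge2$, exchanging the owners of $k_i$ and $k_i'$ preserves all rates and adds $X_i$ to $P_m$. It changes no other power except $P_1$. Round the $X_i$ to multiples of $1/K$. By \eqref{eq:ss}, dynamic programming over the $O(K\Lambda)$ possible sums finds exchanges that give
\[
|P_m(\lambda)-\Psi(R)p_m|\le C\Lambda/K\qquad(m\ge2),
\]
in $O(K\Lambda^2)$ operations.

Finally, we have changed $O(\Lambda)$ subchannels, each at a loss of reward of at most $3\gamma$. Since $R(\lambda)=R$,
\[
\xi\cdot\big(P(\lambda)-\Psi(R)p\big)=\Gamma(y,\lambda)\le C\Lambda^2/K .
\]
As $\xi_1\ge\delta$, this bounds the excess power of client $1$ as well.
\end{proof}

\begin{algorithm}[h]
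\caption{Exact subchannel and modulation selection}\label{alg}
Solve \textbf{P2} and record its value $J^\circ$\;
Find a minimizer $\hat R$ of \textbf{P2} under the tighter constraint $\Psi(R)\le K-\Lambda^3/K$\;
Compute a price of $\hat R$ and a winner-takes-all schedule at that price\;
Correct its rates and then its powers by Lemma~\ref{lem:repair}, with parameter $\delta/2$\;
Return the schedule $\lambda$, and certify it if $P(\lambda)\le Kp$ and $J(R(\lambda))=J^\circ$\;
\end{algorithm}

We count arithmetic operations on real numbers, including rounding. A convex objective is accessed through an oracle that returns its value and a subgradient, or a separating half-space at points outside its domain.

\begin{theorem}\label{thm:exact}
For every objective $J$, the following hold outside an event of probability at most $CK^{-\kappa}$.
\begin{itemize}
\item[(i)] If $R^\circ$ is $\delta$-regular, then it is the rate vector of an optimal schedule, and \textbf{P1} and \textbf{P2} have the same value.
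\item[(ii)] If $\hat R$ is also $\delta$-regular, then Algorithm~\ref{alg} returns a certified optimal schedule. It uses $K(\ln K)^{O(1)}$ operations when $J$ is convex.
\end{itemize}
In particular, for a power-limited objective under Rayleigh fading, \textbf{P1} is solved exactly in near-linear time with probability $1-O(K^{-\kappa})$.
\end{theorem}

\begin{proof}
Exclude the exceptional events of Theorem~\ref{thm:slack}, Lemma~\ref{lem:curv}, and Lemma~\ref{lem:repair} with parameter $\delta/2$. If $R^\circ$ is $\delta$-regular, then $\Psi(R^\circ)\le K-\Lambda^3/K$. Lemma~\ref{lem:repair} realizes $R^\circ$ within the budgets. Since \textbf{P2} is a relaxation, this proves (i).

The same inequality shows that $J(\hat R)=J^\circ$. If $\hat R$ is $\delta$-regular, all its prices lie in $Y_{\delta/2}$, by Lemma~\ref{lem:curv}(d) with $v=0$. Hence the repair succeeds. The operations are counted in Section~\ref{sec:cx}, and the last assertion follows from Proposition~\ref{prop:reg}(i).
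\end{proof}

To include client selection, let $J$ depend in any way on the set $S$ of clients with positive rate. If $R^\circ$ has support $S$, it also solves \textbf{P2} for the subsystem $S$. A union bound over the $2^M$ subsets shows that (i) needs regularity only within this subsystem. When $J$ is convex for each $S$, we run the first two steps for every $S$ and repair the best outcome.

\subsection{Complexity Analysis}\label{sec:cx}

The program defining $\Psi(R)$ consists of $K$ multiple-choice blocks of fixed size, linked by a fixed number of constraints. Zemel's algorithm solves such programs through their duals in $O(K)$ operations \cite{zemel}. It yields $\Psi(R)$ and a price, whose component $w$ is a subgradient. For $R\ge0$, the value is finite exactly when $\sum_mR_m\le r_LK$.

For convex $J$, the first two steps are convex integer programs in fixed dimension. Lenstra's method solves them exactly with $(\ln K)^{O(1)}$ oracle calls and further operations \cite{lenstra,gls}. We recall the reason. One maintains an ellipsoid containing all feasible integer points that improve on the best point found. Basis reduction either covers its integer points by $O(1)$ hyperplanes, on which one recurses, or finds an integer point in the ellipsoid shrunk by the factor $2M+2$. A feasibility or objective cut through that point reduces the volume by a constant factor. After $O(\Lambda)$ cuts, the first alternative must occur, and the recursion has depth at most $M$.

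Together with Lemma~\ref{lem:repair}, this gives $K(\ln K)^{O(1)}$ operations. For arbitrary $J$, the first two steps can be done by enumeration in $O(K^{M+1})$ operations.

\section{Performance of Winner-Takes-All}\label{sec:wta}

We now return to weighted sum rate maximization. Its dual problem minimizes $\Phi(a,\xi)+K\xi\cdot p$ over $\xi\ge0$. Let $\mathrm{Gap}_K$ be the dual value minus the largest weighted sum rate of a feasible schedule. The policy of \cite{hu} is a winning schedule $\lambda^{\rm WTA}$ at optimal multipliers. In their experiments, the weights $D_m^2/(\beta_mD^2)$ have a joint density, because the computing speeds are continuously distributed.

\begin{theorem}\label{thm:gap}
Let $M\ge2$, assume Rayleigh fading, and draw $a$ from a fixed density on $(0,\infty)^M$, independently of the channels. For every $\varepsilon>0$ there is $B$ such that, for all large $K$, with probability at least $1-\varepsilon$,
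\[
B^{-1}K^{-\frac{M-1}{M+1}}\le\mathrm{Gap}_K\le BK^{-\frac{M-1}{M+1}},\qquad
B^{-1}K^{\frac1{M+1}}\le d(\lambda^{\rm opt},\lambda^{\rm WTA})\le BK^{\frac1{M+1}} .
\]
The second statement holds for every optimal schedule $\lambda^{\rm opt}$, all optimal multipliers, and every way of breaking ties.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:gap}.
\end{proof}

No regularity assumption is needed here. The loss caused by exclusive subchannel assignment tends to zero even before division by $K$. Nevertheless, changing $o(K^{1/(M+1)})$ subchannels of $\lambda^{\rm WTA}$ almost never produces the optimum.

Problem P5 of \cite{hu} also confines each $R_m/K$ to a window. If the ergodic optimum lies strictly inside these windows, then with high probability they change neither the primal nor the dual optimum. Theorem~\ref{thm:gap} therefore refutes \cite[Lemma~1]{hu} for the per-round problem. It does not affect strong duality for ergodic problems \cite{wang,ribeiro}.

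\section{Conclusion}\label{sec:con}

At a regular optimum, OFDMA scheduling under fading reduces with high probability to choosing $M$ integer rates, whatever the learning objective. For convex objectives this yields an exact algorithm of near-linear complexity. The same lattice of rates causes a duality gap of order $K^{-(M-1)/(M+1)}$.

The results are asymptotic in $K$ with $M$ fixed, and the exponent $\kappa$ is very small. They give no useful success probability at the sizes simulated in \cite{hu}, although the certificate of Algorithm~\ref{alg} is valid at every size. We report no experiments.

Regularity cannot simply be omitted. Take two statistically identical Rayleigh clients with large budgets, and let $r_L\ge2$. The rates $R_1=r_L\lfloor K/2\rfloor+1$ and $R_2=r_LK-R_1$ are then achievable by time sharing with high probability, but a schedule would need $K+1$ subchannels. Such saturated systems, and systems in which $M$ grows with $K$, are not covered here.

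\appendices

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

\emph{Part (a).} A tie between two options on subchannel $k$ determines one entry of $u_k=(u_{m,k})_m$ as a smooth function of $y$ and the other entries. Suppose that $2M$ subchannels tie at some $y\in Y_\delta$. Then $u$ lies in one of finitely many smooth images of a set of dimension $(2M-1)+(MK-2M)<MK$. This has probability zero.

\emph{Uniform counting.} Call $E\subset(0,\infty)^M$ a \emph{cell} if it is defined by at most $C$ conditions, each confining a linear form of unit norm to an interval, and if every coordinate involved is confined to $(0,C]$. Round the coefficients to a grid of mesh $K^{-2}$, and move the endpoints inward or outward by $O(K^{-2})$. This places every cell between two members of a fixed family of $K^{O(1)}$ sets. By (F1), their probabilities differ by at most $1/K$. The Chernoff bound and a union bound show that, with probability at least $1-1/K$, every cell satisfies
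\begin{equation}\label{eq:count}
\tfrac12\nu(E)-C\Lambda\le\#\{k:u_k\in E\}\le2\nu(E)+C\Lambda,\qquad\nu(E)=\sum_k\Pr\{u_k\in E\}.
\end{equation}
Let $\G_\delta$ be the event that (a) and \eqref{eq:count} hold.

\emph{Part (b).} Suppose that the two best rewards on a subchannel differ by at most $\tau\le1$. Both are at least $-1$, so the entries of $u_k$ involved are bounded. Thus $u_k$ lies in one of $O(1)$ cells, each of probability $O(\tau)$ by (F1). There are at most $C(K\tau+\Lambda)$ such subchannels. On any other subchannel, moving mass away from the winner costs at least $\tau$ per unit. With $d=d(\lambda,\lambda')\le K$,
\[
\Gamma(y,\lambda')\ge\tau\big(d-CK\tau-C\Lambda\big).
\]
Taking $\tau=d/(2CK)$ proves (b).

\emph{Part (c).} First suppose that $x=|y'-y|\le\delta/2$, so that $y'\in Y_{\delta/2}$. We find a cell of probability at least $cx$ on which every winner at $y$ loses at least $cx$ at $y'$. Put $\theta_m=w_m/\xi_m$ and $\theta_m'=w_m'/\xi_m'$, and let $\epsilon>0$ be a small constant.

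Suppose that $|\theta_m'-\theta_m|\ge\epsilon x$ for some $m$. Let $u_{m,k}$ lie in the middle third between $\theta_m$ and $\theta_m'$, and let all other clients be faded. If $\theta_m<\theta_m'$, idleness wins at $y$, while $(m,1)$ earns at least $cx$ at $y'$. If $\theta_m>\theta_m'$, client $m$ wins at $y$, while all its options earn at most $-cx$ at $y'$. Here we used $q_l\ge r_l$.

Otherwise, $|\theta_m'-\theta_m|<\epsilon x$ for all $m$. For small $\epsilon$, this forces $|\xi'-\xi|\ge cx$. Since $p\cdot(\xi'-\xi)=0$, there are clients $m,j$ with $\xi_m'\ge(1+cx)\xi_m$ and $\xi_j'\le\xi_j$, where $c$ is independent of $\epsilon$. Take the cell in which $b_j\in[b_0,2b_0]$, $b_j-\epsilon x<b_m<b_j$, and all other clients are faded. Its unique winner at $y$ is $(j,1)$. At $y'$, the base rewards satisfy
\[
b_m'-b_j'\ge(1+cx)b_m-b_j-C\epsilon x\ge cb_0x/4
\]
when $\epsilon$ is small enough.

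In both cases, (F1) and \eqref{eq:count} give $\Gamma(y',\lambda)\ge cx(cKx-C\Lambda)$. This implies (c) for $x\le\delta/2$. Larger $x$ follow because $\Gamma(\cdot,\lambda)$ is convex and vanishes at $y$.

\emph{Part (d).} Let $\lambda$ attain $\Psi(R)$. By \eqref{eq:cs} and (c), every $y'\in Y$ at distance $x$ from $y$ satisfies
\[
G_{R+v}(y')-\Psi(R)-w\cdot v=(w'-w)\cdot v-\Gamma(y',\lambda)\le x|v|-cK\min\{x,x^2\}+C\Lambda^2/K .
\]
When $|v|/K$ is small, maximizing over $x$ gives the upper bound in \eqref{eq:curv}. The left side is zero at $y'=y$, so it is nonnegative at every price of $R+v$. This yields $x\le C(|v|+\Lambda)/K\le\delta/2$.

Now let $\lambda'$ attain $\Psi(R+v)$. By \eqref{eq:cs}, its rate vector is $R+v$, and
\[
\Psi(R+v)=\xi\cdot P(\lambda')=\Psi(R)+w\cdot v+\Gamma(y,\lambda').
\]
Since $|v|\le Cd(\lambda,\lambda')$, part (b) gives the lower bound. \hfill$\square$

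\section{Proof of Theorem~\ref{thm:slack}}\label{app:slack}

We let the budget $t$ vary. We first show that the optimum $W(t)$ rarely makes long jumps. Curvature and the integrality of the rates then show that short jumps cannot keep its slack small.

\begin{lemma}\label{lem:jump}
Let $K-1\le t'<t\le K$ and $s\ge C$. Consider the event that $\G_\delta$ occurs, $W(t)$ and $W(t')$ are $\delta$-regular, $\Psi(W(t'))\ge K-2$, and $|W(t)-W(t')|\ge s$. Its probability is at most $CK(t-t')/s$.
\end{lemma}

\begin{proof}
Let $E_{m,k}$ be the event that all of the following hold:
\begin{itemize}
\item $\G_\delta$ occurs, $W(t)$ is $\delta$-regular, and $W(t)\ne W(t')$;
\item some shared schedule attaining $\Psi(W(t))$ gives all of subchannel $k$ to client $m$;
\item some shared schedule attaining $\Psi(W(t'))$ gives none of it to client $m$.
\end{itemize}
We show that the event of the lemma forces at least $cs$ of the $E_{m,k}$, and that $\Pr(E_{m,k})\le C(t-t')$. Markov's inequality then finishes the proof.

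\emph{Step 1: a long jump forces many events.} Let $R=W(t)$ and $R'=W(t')$ have prices $y,y'\in Y_\delta$ and optimal shared schedules $\lambda,\lambda'$. Since $R$ precedes $R'$ in the order,
\[
\Psi(R')\le t'<\Psi(R)\le\Psi(R')+2 .
\]
Let $n$ be the number of events $E_{m,k}$ that occur. Fix $m$, and compare the rewards that client $m$ collects at prices $y'$ under the two schedules. On each subchannel, its reward is nonnegative under $\lambda'$ and at most $r_L/\delta$ under $\lambda$. Apart from at most $4M$ tied subchannels, it can be larger under $\lambda$ only if $\lambda$ gives the subchannel to $m$ and $\lambda'$ does not. Summing and using \eqref{eq:cs},
\[
w_m'(R_m-R_m')-\xi_m'p_m\big(\Psi(R)-\Psi(R')\big)\le C(n+1).
\]
Thus $R_m-R_m'\le C(n+1)$ for all $m$. Moreover, $\Psi(R')\ge\Psi(R)+w\cdot(R'-R)$ implies $w\cdot(R-R')\ge0$, which bounds the negative coordinates of $R-R'$ too. Hence $|R-R'|\le C(n+1)$, and $n\ge cs$.

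\emph{Step 2: each event is unlikely.} Fix all entries except $u_{m,k}$. Suppose that $E_{m,k}$ occurs at two values $z_1<z_2$ of this entry. At either value, $W(t')$ is supported without using the entry, so it remains feasible for budget $t'$ at the other value. Hence $W(t')$ is the same vector $R'$ at both values.

Let $R$ be $W(t)$ at $z_2$, with price $y\in Y_\delta$ and a schedule $\lambda$ as in $E_{m,k}$. Lowering the entry to $z_1$ can only lower $G_R$. It also reduces $P_m(\lambda)$ by at least $z_2-z_1$. For $y'\in Y$ with $|y'-y|\le\delta/2$, we therefore have
\[
G_R(y';z_1)\le\xi'\cdot P(\lambda;z_1)\le t-\tfrac\delta2(z_2-z_1).
\]
For all other $y'\in Y$, equation \eqref{eq:cs} and Lemma~\ref{lem:curv}(c) give $G_R(y';z_1)\le G_R(y';z_2)\le t-cK<t'$.

But $R$ precedes $R'$, so $\Psi(R;z_1)>t'$. It follows that $z_2-z_1\le2(t-t')/\delta$. By (F1), $\Pr(E_{m,k})\le C(t-t')$.
\end{proof}

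\emph{Randomizing the budget.} Put $s_0=K^{2\kappa}$ and $s_{j+1}=s_j^{4M+10}$, so that $s_{M+1}=K^{1/4}$. Call $t\in[K-1,K]$ \emph{bad} if $W(t)$ is $\delta/2$-regular and $\Psi(W(t))>t-s_0/K$.

Multiplying $u$ by $t/K$ multiplies $\Psi$ and the rate prices by $t/K$, and leaves the power prices unchanged. So if the event of the theorem holds for $u$, then $t$ is bad for $(t/K)u$. By (F2), it suffices to show that the bad set has expected length $O(s_0^{-1/2})$. We may intersect all events with $\G_{\delta/2}$.

\emph{Choosing a scale.} For a price $y=(w,\xi)$ and $0\le j\le M+1$, define
\[
V_j(w)=\operatorname{span}\{v\in\Z^M:\ |v|\le s_j,\ |w\cdot v|\le s_j^3/K\}.
\]
These $M+2$ subspaces of $\mathbb R^M$ are nested, so $V_j=V_{j+1}$ for some $j\le M$. Call a bad $t$ \emph{$j$-bad} if this equality holds for some price of $W(t)$ in $Y_{\delta/2}$.

Let $\Pi_j$ be the orthogonal projection onto $V_j$. If $V_j\ne\{0\}$, choose a basis from its generating vectors. The Gram matrix of the basis has determinant at least $1$, because it is integral, and trace at most $Ms_j^2$. Its least eigenvalue is therefore at least $(Ms_j^2)^{-(M-1)}$. Hence, in all cases,
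\begin{equation}\label{eq:proj}
|\Pi_jw|^2\le(Ms_j^2)^{M-1}\cdot\frac{Ms_j^6}{K^2}\le\frac{Cs_j^{2M+4}}{K^2}.
\end{equation}

\emph{Short jumps.} Fix $j$ and an interval $\mathcal I\subset[K-1,K]$ of length $\Delta=s_j^{2M+5}/K$. Suppose that $t'<t$ in $\mathcal I$ are both $j$-bad. Write $R=W(t)$ and $R+v=W(t')$, and let $y$ be a price that makes $t$ $j$-bad.

Assume that $|v|<s_{j+1}$. Since $|\Psi(R+v)-\Psi(R)|\le\Delta+s_0/K$, inequality \eqref{eq:curv} gives
\[
|w\cdot v|\le Cs_{j+1}^2/K\le s_{j+1}^3/K .
\]
Thus $v\in V_{j+1}=V_j$. The lower bound in \eqref{eq:curv} and the estimate \eqref{eq:proj} now yield
\[
\Psi(R)-\Psi(R+v)\le|\Pi_jw||v|-\frac{c|v|^2}{K}+\frac{C\Lambda^2}{K}\le CK|\Pi_jw|^2+\frac{C\Lambda^2}{K}\le\frac{C\Delta}{s_j}.
\]
Since $t<\Psi(R)+s_0/K$ and $t'\ge\Psi(R+v)$, we conclude that $t-t'\le C\Delta/s_j$.

\emph{Second moment.} Consequently, two budgets in $\mathcal I$ that are farther apart than $C\Delta/s_j$ can both be $j$-bad only if $|v|\ge s_{j+1}$. By Lemma~\ref{lem:jump} with parameter $\delta/2$, this has probability at most $CK\Delta/s_{j+1}\le C/s_j$. The closer pairs form a fraction $O(1/s_j)$ of $\mathcal I^2$.

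If $F$ is the fraction of $\mathcal I$ that is $j$-bad, Fubini's theorem gives $\E F^2\le C/s_j$. Hence $\E F\le Cs_0^{-1/2}=CK^{-\kappa}$. Cover $[K-1,K]$ by at most $2/\Delta$ such intervals and sum over $j$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

\emph{Part (i).} Rescale $y^*$ to lie in $Y$, and choose $\delta\le1/2$ with $y^*\in Y_{2\delta}$. Let $\lambda^*$ be the $y^*$-winning schedule, which is almost surely unique. Its rates and powers are sums of bounded independent variables. By Hoeffding's inequality, with probability at least $1-1/K$,
\[
|R(\lambda^*)-K\rho|+|P(\lambda^*)-Kp|\le\Lambda\sqrt K .
\]
The integer vector $\lfloor(1-C\Lambda/\sqrt K)R(\lambda^*)\rfloor$ then has $\Psi\le K-1$. Its objective is at most $J_0(\rho)+C\Lambda/\sqrt K$, since $J_0$ is Lipschitz near $\rho$. By the subgradient inequality, every minimizer $R$ in the statement satisfies $w^*\cdot(K\rho-R)\le C\Lambda\sqrt K$.

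Take a feasible shared schedule $\lambda$ with rates exactly $R$, moving any surplus mass to idleness. Then
\[
\Gamma(y^*,\lambda)=w^*\cdot\big(R(\lambda^*)-R\big)+\xi^*\cdot\big(P(\lambda)-P(\lambda^*)\big)\le C\Lambda\sqrt K .
\]
On $\G_{2\delta}$, Lemma~\ref{lem:curv}(b) gives $|R-R(\lambda^*)|=o(K)$. For $y\in Y$,
\[
G_R(y)-G_R(y^*)=(w-w^*)\cdot\big(R-R(\lambda^*)\big)+(\xi-\xi^*)\cdot\big(P(\lambda^*)-Kp\big)-\Gamma(y,\lambda^*).
\]
By Lemma~\ref{lem:curv}(c), this is negative when $|y-y^*|\ge\delta$. All prices of $R$ therefore lie in $Y_\delta$.

\emph{Part (ii).} The function $f(\xi)=\E\Phi(a,\xi)/K+\xi\cdot p$ does not depend on $K$. It is convex, continuous, and coercive on $\xi\ge0$. Suppose that a minimizer has a zero coordinate. Among its zero coordinates, let $m$ have the largest weight.

Let $E$ be the event that all clients with positive multipliers have only negative rewards on subchannel $1$. It has positive probability and is independent of $u_{m,1}$. As the weights are distinct, $(m,L)$ wins on $E$ by at least a fixed margin $\omega>0$. Raising $\xi_m$ to $\epsilon$ therefore changes $f$ by at most
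\[
\epsilon\big(p_m-\Pr(E)\,\E\min\{q_Lu_{m,1},\omega/\epsilon\}\big).
\]
This is negative for small $\epsilon$, because $\E u_{m,1}=\infty$ under Rayleigh fading. So all minimizers of $f$ are strictly positive. At such a point the winner is almost surely unique, and $\nabla f=0$ says that its mean power vector is $p$.

\emph{Part (iii).} Let $\rho$ be the optimal mean rate vector and put $w^*=-\nabla J_0(\rho)$. The optimal policy maximizes the mean $w^*$-weighted rate over the convex set of feasible policies. The idle policy is strictly feasible. Hence there are multipliers $\xi^*\ge0$, satisfying complementary slackness, for which the optimal policy is almost surely winning.

If some $\xi_m^*=0$, then client $m$ always has a positive reward and nothing is idle. Thus $\xi^*>0$, and all budgets are met with equality. Finally, a policy that is never idle has total mean power at least $\E\min_mu_{m,1}$. \hfill$\square$

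\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\emph{Reduction to regular prices.} Write $\alpha=(M-1)/(M+1)$ and $e=a/|a|$. The weights are almost surely distinct. For such $a$, the dual function divided by $K$ converges pointwise to the function $f$ of Appendix~\ref{app:reg}, by the law of large numbers. By convexity, the convergence is uniform on compact subsets of the open orthant. The dual minimizers therefore approach the minimizers of $f$, which form a compact subset of that orthant.

Consequently, for small enough $\delta$ and large $K$, the following event $\mathcal E$ has probability at least $1-\varepsilon/2$:
\begin{itemize}
\item every dual minimizer $\xi^a$ gives $y=(w,\xi)=(a,\xi^a)/(p\cdot\xi^a)\in Y_\delta$;
\item $\delta\le|a|\le1/\delta$, and the density of $e$ on the sphere is at most $1/\delta$ at its realized value;
\item $\G_\delta$ occurs, and the conclusion of Lemma~\ref{lem:repair} holds with parameter $\delta/2$.
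\end{itemize}
All events below are intersected with $\mathcal E$.

Let $\lambda^a$ be an optimal feasible shared schedule, and put $R^a=R(\lambda^a)$. It is $y$-winning for each $y$ above and has power vector $Kp$. Hence $G_{R^a}(y)=K=\Psi(R^a)$, so $y$ is a price of $R^a$. Let $R^*=R(\lambda^{\rm opt})$ and $g^*=w\cdot(R^a-R^*)$. Then $g^*$ and $\mathrm{Gap}_K$ agree up to constant factors. Also $\Gamma(y,\lambda^{\rm opt})\le g^*$ and $G_{R^*}(y)=K-g^*$. With Lemma~\ref{lem:curv}(a) and (b), this gives
\begin{equation}\label{eq:prox}
K-g^*\le\Psi(R^*)\le K,\qquad d(\lambda^{\rm opt},\lambda^a)\le C\big(\sqrt{Kg^*}+\Lambda\big),\qquad d(\lambda^{\rm WTA},\lambda^a)\le2M .
\end{equation}

\emph{Upper bounds.} Let $g=B_1K^{-\alpha}$ for a constant $B_1$, and let $h=c\sqrt{Kg}$ with $c$ small. Write $v_\perp$ for the component of $v$ orthogonal to $e$. Consider the cylinder
\[
Q=\{R^a+v:\ -2g\le w\cdot v\le-g,\ |v_\perp|\le h\}.
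\]
By Lemma~\ref{lem:curv}(d), its points are $\delta/2$-regular and have $\Psi\le K-g/2$. If $Q$ contains an integer point, Lemma~\ref{lem:repair} realizes that point within the budgets, and so $g^*\le2g$.

The flatness theorem states that a convex body without integer points has width at most $C(M)$ with respect to some nonzero $n\in\Z^M$ \cite{kannan}. For $Q$, this means $g|n\cdot e|\le C$ and $h|n_\perp|\le C$. Thus $|n|\le C/g$, and $e$ lies within angle $C/(h|n|)$ of $\pm n$. Therefore
\begin{equation}\label{eq:up}
\Pr\{g^*>2g\}\le C\sum_{0<|n|\le C/g}(h|n|)^{-(M-1)}\le\frac{C}{gh^{M-1}}\le CB_1^{-(M+1)/2}.
\end{equation}
Together with \eqref{eq:prox}, this proves both upper bounds.

\emph{Lower bounds.} We claim that, for $0<g\le1$ and $\Lambda\le h\le\sqrt K$,
\begin{equation}\label{eq:low}
\Pr\big\{\exists R\in\Z^M:\ K-g\le\Psi(R)\le K,\ |R-R^a|\le h\big\}\le Cgh^{M-1}+CK^{-1/2}.
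\end{equation}
Let $N_t(\delta')$ count the $\delta'$-regular integer vectors with $\Psi\in[t-g,t]$. By Lemma~\ref{lem:curv}(d), a vector $R$ as in \eqref{eq:low} is $\delta/2$-regular, and all its prices are within $Ch/K$ of $y$. So $e$ lies in a spherical cap of radius $Ch/K$ determined by $R$ and $u$. Conditioning on $u$ bounds the probability in \eqref{eq:low} by
\[
\E\min\{1,\ C(h/K)^{M-1}N_K(\delta/2)\}\le C(h/K)^{M-1}\,\E\!\int_{K-1}^{K}N_t(\delta/4)\,dt+CK^{-1/2}.
\]
The inequality uses (F2) and the scaling of $u$ by $t/K$, as in Appendix~\ref{app:slack}.

The integral is at most $g$ times the number of $\delta/4$-regular integer vectors with $\Psi\in[K-2,K]$. Increasing the first coordinate of such a vector by $i$ increases $\Psi$ by at least $i\delta/4$. Hence each line parallel to the first axis contains $O(1)$ of them. They lie in $[0,r_LK]^M$, so there are $O(K^{M-1})$ in all. This proves \eqref{eq:low}.

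Let $\eta>0$ be a small constant. If $g^*\le\eta K^{-\alpha}$, then by \eqref{eq:prox} the vector $R^*$ satisfies the conditions in \eqref{eq:low} with $g=\eta K^{-\alpha}$ and $h=C\sqrt\eta K^{1/(M+1)}$. This has probability at most $C\eta^{(M+1)/2}+o(1)$.

If $g^*\le2B_1K^{-\alpha}$ and $d(\lambda^{\rm opt},\lambda^{\rm WTA})\le\eta K^{1/(M+1)}$, then $R^*$ satisfies those conditions with $g=2B_1K^{-\alpha}$ and $h=C\eta K^{1/(M+1)}$. This has probability at most $CB_1\eta^{M-1}+o(1)$. Choosing first $B_1$ large in \eqref{eq:up} and then $\eta$ small completes the proof. \hfill$\square$

\end{document}
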